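# Mean-field posteriors are optimal for Bayesian online learning with subquadratic memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Bayesian learners usually replace the posterior by a small summary and pay for it in predictive regret. We determine how much of this price is unavoidable. The setting is a generalized linear model with $d$ parameters, a product prior, Gaussian covariates and a horizon proportional to $d$. We show that a mean-field filter, which stores $d$ numbers, is asymptotically sufficient for everything that a one-pass algorithm can remember in $o(d^2)$ bits. Given the filter and the state of any such algorithm, the law of the parameter is within $o(d)$ nats of the filter's approximate posterior. The filter is therefore optimal in this class at every round, and a scalar differential equation gives the optimal regret exactly. The proof rests on an inequality that needs no product structure: if an observation carries $\Psi(v)$ nats at posterior variance $v$, subquadratic memory retains at most $v\Psi'(v)$ of them. Three examples show what happens to the logarithmic regret of exact Bayes. In linear regression it gains an explicit additive term. For the perceptron its leading constant at least doubles, so the classical gap between online and batch learning holds for all subquadratic-memory algorithms. For symmetric likelihoods the regret becomes linear.

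## 1 Introduction

Under logarithmic loss, the prior-averaged regret of the Bayes predictor equals the mutual information between the parameter and the data. In regular models with $d$ parameters it grows like $(d/2)\log T$ (Clarke and Barron, 1990). Computing the exact posterior means keeping the data or, in the conjugate Gaussian case, a $d\times d$ matrix. Large online systems keep much less. They store a product distribution, update it with each observation, and project the result back onto product distributions.

Ohn (2026) bounds the regret added by an approximate posterior in terms of its Wasserstein distance from the exact one. He shows that sampling, truncation and sparse variational inference can each preserve the order of the exact rate. Guarantees of this kind concern particular approximations. They do not tell us whether the remaining loss comes from the chosen approximation or from the lack of memory itself. A low-rank covariance, a replay buffer, a particle ensemble or a learned compression scheme might recover much of it.

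We therefore ask the converse question. What is the smallest predictive regret attainable with much less memory than exact Bayes uses, and which approximate posterior attains it?

We give an exact answer for high-dimensional generalized linear models with Gaussian design. Run a mean-field filter next to any one-pass algorithm with $o(d^2)$ bits of memory and unlimited computing time. The second algorithm then adds only $o(d)$ nats to what the filter knows about the parameter. It cannot improve the filter's limiting prediction risk or estimation error at any round. For finite label sets, any memory $M$ with $M/d^2\to\infty$ attains the regret of exact Bayes. The optimal regret per parameter is thus constant from nearly linear memory up to the quadratic scale.

We work out three regimes. In linear regression the fast rate survives with an additive price, which grows as the squared logarithm of the signal-to-noise ratio. For the perceptron the rate survives, but its constant does not. For likelihoods that are even in the linear predictor, subquadratic memory learns nothing from $O(d)$ observations.

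### 1.1 Related work

**Online approximate Bayesian inference.** Chérief-Abdellatif et al. (2019) and Ohn (2026) give regret upper bounds for approximate posteriors, and Lee et al. (2026) prove asymptotic validity of a one-pass procedure. The filter used here and its limiting equation come from statistical physics. Kinouchi and Caticha (1992) optimized over modulated Hebbian rules for the perceptron. They obtained twice the asymptotic batch error found by Opper and Haussler (1991). Opper (1996) and Solla and Winther (1998) developed the Bayesian form of these rules. Manoel et al. (2017) analyzed procedures that pass a product of marginals between mini-batches. These optimality statements concern updates of a prescribed form, as does the optimality of message passing among first-order methods (Celentano et al., 2020). Our converse restricts only the size of the state.

**Learning with bounded memory.** Raz (2019) proved a quadratic memory lower bound for learning parities. Dagan et al. (2019) proved such bounds for solving linear prediction problems on a stream. Dudeja and Hsu (2024) obtained memory–sample tradeoffs for hidden-direction problems related to our third example. For almost noiseless Gaussian regression, Sharan et al. (2019) showed that subquadratic memory needs $\Omega(d\log\log(1/\epsilon))$ samples for error $\epsilon$. OpenAI (2026) obtained $\Omega(d\log(1/\epsilon))$ for exact measurements. These results determine orders of magnitude, whereas we determine the whole limiting learning curve. The last two works also allow noise and error to vanish with $d$, which we do not.

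**Information-theoretic tools.** Exact Bayes in our model is analyzed by Barbier et al. (2019). We borrow the use of weak Gaussian side information to control posterior covariances (Eldan, 2020; El Alaoui and Montanari, 2022). We also use the approximate normality of random projections (Diaconis and Freedman, 1984), which Reeves and Pfister (2019) applied to increments of mutual information. Our new step shows that this normality persists, up to a shift, when the posterior is conditioned on a short message that depends on the projection direction.

### 1.2 Contributions and organization

Section 2 states the sufficiency theorem, the optimal regret formula and the information inequality behind them. Sections 3, 4 and 5 treat linear regression, the perceptron and symmetric likelihoods. Section 6 discusses limitations. All proofs are in the appendices.

### 1.3 Notation

Entropy $\mathsf H$, mutual information $I$ and $\mathrm{KL}$ are measured in nats. We write $P_{A\mid B}$ for a conditional law and $\Rightarrow$ for convergence in distribution. Limits are taken as $d\to\infty$ unless stated otherwise. Constants $C$ do not depend on $d$, on the round or on the learner.

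## 2 Main results

### 2.1 Statistical setup

The parameter is $\theta\sim\Pi_0=\pi^{\otimes d}$. Given $\theta$, the observations $D_t=(X_t,Y_t)$ are independent, with
$$X_t\sim N(0,I_d/d),\qquad Y_t\sim p(\cdot\mid X_t^\top\theta).$$
The label space $\mathcal Y$ is a finite set or $\mathbb R$. The horizon is $T=\lfloor\alpha d\rfloor$ for a fixed $\alpha>0$.

A *learner* has a state $S_t$ in a countable set, with $S_0$ constant. At round $t$ it predicts with a density $f_t(\cdot\mid X_t,S_{t-1})$. It then draws $S_t$ from an arbitrary Markov kernel given $(t,S_{t-1},D_t)$. It has *memory $M$* if $\mathsf H(S_t)\le M$ for all $t\le T$, which holds whenever the state fits in $M$ bits. Its predictive regret is
$$\mathfrak R_T=\sum_{t=1}^T\mathbb E\log\frac{p(Y_t\mid X_t^\top\theta)}{f_t(Y_t\mid X_t,S_{t-1})}.$$
Exact Bayes has regret $I(\theta;D_{1:T})$, and we put $R_{\rm B}(\alpha)=\limsup_d I(\theta;D_{1:T})/d$.

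**Assumption 2.1 (Prior).** The law $\pi$ has second moment one and is not a point mass. For some $\kappa<\infty$, all the tilts
$$\pi_{h,\lambda}(dx)\propto e^{hx-\lambda x^2/2}\pi(dx),\qquad h\in\mathbb R,\ \lambda\ge0,$$
exist and have variance at most $\kappa$.

For $\omega\in\mathbb R$ and $v\in(0,1]$, define the smoothed likelihood and its score by
$$\bar p(y\mid\omega,v)=\int p(y\mid u)\,N(\omega,v)(du),\qquad g(y,\omega,v)=\partial_\omega\log\bar p(y\mid\omega,v).$$

**Assumption 2.2 (Likelihood).** The function $p$ is bounded, and $\bar p>0$. There is a Lebesgue-null set $\mathcal N$ such that $p$ is continuous at every $(y,u)$ with $u\notin\mathcal N$. For each $v_0>0$ there is a $C$ such that, for all $v\in[v_0,1]$ and all $y,\omega,u$,
$$|\partial_\omega g(y,\omega,v)|\le C,\qquad \int g(y',0,v)^4p(y'\mid u)\,dy'\le C(1+u^4),$$
$$\mathrm{KL}\big(p(\cdot\mid u)\,\|\,\bar p(\cdot\mid0,v)\big)\le C(1+u^2).$$

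**Example 2.3.** Assumption 2.1 holds for the standard Gaussian prior and for normalized nondegenerate priors with bounded support. Assumption 2.2 holds for linear regression with Gaussian noise, by direct calculation.

It also holds for finite $\mathcal Y$ if each $p(y\mid\cdot)$ is either log-concave with positive integral, or almost everywhere continuous and bounded away from zero. Indeed, $v+v^2\partial_\omega g$ is the variance of the law proportional to $p(y\mid u)N(\omega,v)(du)$. This variance is at most $v$ in the first case and at most $v/\inf p$ in the second. The other two bounds follow from continuity in $v$. This covers logistic and probit regression, and the perceptron with or without label noise.

### 2.2 The mean-field filter

The *scalar experiment at level $v\in[0,1]$* is
$$\omega\sim N(0,1-v),\qquad V\mid\omega\sim N(\omega,v),\qquad Y\sim p(\cdot\mid V).$$
For $v>0$ put
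$$\Psi(v)=I(V;Y\mid\omega),\qquad F(v)=\mathbb E\,g(Y,\omega,v)^2,\qquad \Gamma(v)=\tfrac12vF(v),$$
and set $\Psi(0)=\Gamma(0)=0$.

**Lemma 2.4.** Under Assumption 2.2, $F$ is Lipschitz on $[v_0,1]$ for every $v_0>0$, and $\Psi'=F/2$ on $(0,1]$. Moreover $0\le\Gamma\le1/2$, and
$$\Psi(v)-\Gamma(v)=\mathbb E\min_{a\in\mathbb R}\mathrm{KL}\big(P_{V\mid Y,\omega}\,\|\,N(a,v)\big).\tag{1}$$

Let $\eta(h,\lambda)$ be the mean of $\pi_{h,\lambda}$. Consider the channel $\vartheta\mapsto\lambda\vartheta+\sqrt\lambda\,N(0,1)$ with $\vartheta\sim\pi$. Let $\mathcal I(\lambda)$ be its mutual information and $\mathrm{mmse}(\lambda)$ its minimum mean squared error. By the standard identities (5) below, $\mathcal I'=\mathrm{mmse}/2$, and $\mathrm{mmse}$ is positive and Lipschitz. Hence
$$\lambda'(s)=F(v(s)),\qquad v(s)=\mathrm{mmse}(\lambda(s)),\qquad\lambda(0)=0\tag{2}$$
has a unique solution on a maximal interval $[0,\alpha^\star)$. If $\alpha^\star<\infty$, then $v(s)\to0$ as $s\uparrow\alpha^\star$. For the standard Gaussian prior, (2) becomes $v'=-v^2F(v)$ with $v(0)=1$, and $\alpha^\star=\infty$.

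Write $\lambda_t=\lambda(t/d)$, $v_t=v(t/d)$ and $q_t=1-v_t$.

**Algorithm 1 (Mean-field filter).** Start from $h_0=0\in\mathbb R^d$. After round $t$, the approximate posterior is $Q_t=\bigotimes_k\pi_{h_{t,k},\lambda_t}$, with mean $m_t=\eta(h_t,\lambda_t)$ computed coordinatewise. Predict $Y_{t+1}$ with $\bar p(\cdot\mid X_{t+1}^\top m_t,v_t)$. Then set
$$h_{t+1}=h_t+g(Y_{t+1},X_{t+1}^\top m_t,v_t)\,X_{t+1}+\frac{F(v_t)}d\,m_t,$$
rounded to the nearest point of $d^{-2}\mathbb Z^d$.

This is the large-$d$ form of assumed density filtering, with the precisions replaced by their deterministic limit. The rounding only serves to make the state discrete.

**Proposition 2.5 (Performance of the filter).** Let Assumptions 2.1 and 2.2 hold and let $\alpha<\alpha^\star$. Algorithm 1 has memory $O(d\log d)$. Uniformly in $t\le T$:

1. $\mathbb E\big|\theta^\top m_t/d-q_t\big|+\mathbb E\big|\|m_t\|^2/d-q_t\big|=o(1)$;
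2. $\mathbb E\log\frac{dQ_t}{d\Pi_0}(\theta)=d\,\mathcal I(\lambda_t)+o(d)$;
3. the expected regret in round $t+1$ is $\Psi(v_t)+o(1)$.

### 2.3 Main theorem

In the next two theorems, Assumptions 2.1 and 2.2 hold, $\alpha<\alpha^\star$, and the filter is run on the same data as the learner.

**Theorem 2.6 (Sufficiency of the mean-field posterior).** Every sequence of learners with memory $o(d^2)$ satisfies
$$\max_{t\le T}\ \mathbb E\,\mathrm{KL}\big(P_{\theta\mid S_t,h_t}\,\|\,Q_t\big)=o(d)\tag{3}$$
and
$$\max_{t\le T}\ \mathbb E\,\mathrm{KL}\big(P_{Y_{t+1}\mid X_{t+1},S_t,h_t}\,\|\,\bar p(\cdot\mid X_{t+1}^\top m_t,v_t)\big)=o(1).\tag{4}$$

Thus $Q_t$ remains essentially the correct posterior after any other subquadratic summary of the stream is revealed. By (4) and Pinsker's inequality, the filter's predictions are asymptotically optimal for every bounded loss at once.

**Theorem 2.7 (Optimal regret under subquadratic memory).** Every sequence of learners with memory $o(d^2)$, and every estimator $\hat\theta(S_T)$, satisfy
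$$\liminf\frac{\mathfrak R_T}d\ge R(\alpha):=\int_0^\alpha\Psi(v(s))\,ds,\qquad\liminf\frac{\mathbb E\|\hat\theta-\theta\|^2}d\ge v(\alpha).$$
Algorithm 1, with $\hat\theta=m_T$, attains both bounds.

Equivalently, lowering the filter's regret by $\epsilon d$ requires memory at least $cd^2$, where $c>0$ depends only on $\epsilon$, $\alpha$ and the model. With $O(\log d)$ bits per number, nothing is gained from $o(d/\log d)$ particles, stored observations or covariance eigenvectors. The quadratic scale is sharp.

**Proposition 2.8.** Let Assumptions 2.1 and 2.2 hold with $\mathcal Y$ finite. If $M/d^2\to\infty$, then some learner with $M$ bits has regret at most $I(\theta;D_{1:T})+o(d)$.

### 2.4 The information retained from a batch

The main step does not need a product prior. Let $d\le M=o(d^2)$, and set
$$\varepsilon=M/d^2,\qquad n=\lceil\varepsilon^{1/2}d\rceil,\qquad\gamma_d=\varepsilon^{1/4}.$$
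For the analysis only, we introduce the weak side observation $Z=(\gamma,\sqrt\gamma\,\theta+\zeta)$. Here $\gamma$ is uniform on $[\gamma_d,2\gamma_d]$ and $\zeta\sim N(0,I_d)$. They are independent of each other and of everything else.

**Theorem 2.9 (Retained information).** Let Assumption 2.2 hold. Let $\theta$ have any prior with $\mathbb E\|\theta\|^2=d$ and $\|\theta\|^2/d\to1$ in $L^2$. Then, uniformly over $t\le T-n$ and learners with memory $M$,
$$I(\theta;S_{t+n}\mid S_t,Z)\le n\{\mathbb E\,\Gamma(\hat v)+o(1)\},\qquad\hat v=\big(1-\|\mathbb E[\theta\mid S_t,Z]\|^2/d\big)_+.$$

A new observation carries about $\Psi(\hat v)$ nats, but only $\Gamma(\hat v)=\hat v\Psi'(\hat v)$ of them can be kept. By (1), the retained part is the information in the shift of the mean of $X_t^\top\theta$. Whatever the observation says about the spread or shape of $X_t^\top\theta$ is lost, because using it later would require remembering $X_t$.

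## 3 Gaussian linear regression

Let $\pi=N(0,1)$ and $Y_t=X_t^\top\theta+N(0,1/\beta)$, where $\beta$ is the signal-to-noise ratio.

**Theorem 3.1.** With memory $o(d^2)$, the optimal estimation error $v=v(\alpha)$ solves
$$\alpha=\log\frac1v+\frac1\beta\Big(\frac1v-1\Big).$$
As $\alpha\to\infty$, we have $R_{\rm B}(\alpha)=\frac12\log(\alpha\beta)+o(1)$ and
$$R(\alpha)-R_{\rm B}(\alpha)\to\frac12\Big\{1-\Big(1+\frac1\beta\Big)\log(1+\beta)+\int_0^\beta\frac{\log(1+x)}x\,dx\Big\}.$$

The coefficient of $\log\alpha$ is preserved. The additive price is asymptotic to $\frac14\log^2\beta$ for large $\beta$, while exact Bayes depends on $\beta$ only through $\frac12\log\beta$. As $\beta\to\infty$, the optimal error tends to $e^{-\alpha}$, which is the learning curve of the Kaczmarz method.

## 4 The perceptron

Let $Y_t=\operatorname{sign}(X_t^\top\theta)$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put
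$$c_0=\frac1{\sqrt{2\pi}}\int\frac{\phi(z)^2}{\Phi(z)\Phi(-z)}\,dz\approx0.72.$$

**Theorem 4.1 (Gaussian weights).** Let the prior be standard Gaussian. As $\alpha\to\infty$,
$$R(\alpha)=(2+o(1))\log\alpha,\qquad\text{whereas}\qquad R_{\rm B}(\alpha)\le\log\alpha+1.$$
With memory $o(d^2)$, the smallest limiting probability of misclassifying $Y_{T+1}$ is
$$\frac1\pi\arcsin\sqrt{v(\alpha)}\sim\frac2{\pi c_0\alpha}\approx\frac{0.88}\alpha.$$

Exact Bayes has error about $0.44/\alpha$ (Opper and Haussler, 1991; Barbier et al., 2019). The factor of two that Kinouchi and Caticha (1992) found for Hebbian rules therefore cannot be reduced by any algorithm with subquadratic memory.

**Theorem 4.2 (Binary weights).** Let the prior be uniform on $\{-1,1\}^d$. Then
$$\alpha^\star=\int_0^\infty\frac{d\lambda}{F(\mathrm{mmse}(\lambda))}<\infty.$$
A learner with memory $o(d^2)$ can achieve $\mathbb E\|\hat\theta-\theta\|^2=o(d)$ if and only if $\alpha\ge\alpha^\star$.

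Solla and Winther (1998) found this transition for their online algorithm. Numerically it lies near $4.4$, while the threshold with unrestricted memory is about $1.25$ (Barbier et al., 2019).

## 5 Symmetric likelihoods

Let the prior be standard Gaussian and let $\mathcal Y$ be finite. Suppose that each $p(y\mid\cdot)$ is even, Lipschitz and bounded away from zero, and that at least one is not constant.

**Theorem 5.1.** We have $\Psi(1)>0$, and for every $\alpha>0$,
$$R(\alpha)=\alpha\Psi(1),\qquad R_{\rm B}(\alpha)\le\tfrac12\log(1+\alpha)+C,$$
where $C$ does not depend on $\alpha$.

Here no approximate posterior with a subquadratic representation predicts better, to leading order, than a learner that ignores the data. By Proposition 2.8, slightly superquadratic memory restores the logarithmic rate.

## 6 Conclusion

In the models considered here, the regret that a mean-field posterior adds to exact Bayes is forced by its limited memory. A richer approximation can reduce it to leading order only by storing on the order of $d^2$ bits.

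The results have several limitations. The design is isotropic Gaussian, the model is well specified, and the data are read once. The dimension tends to infinity before $\alpha$ does, and the proof gives no rate for the error terms. Assumption 2.2 excludes noiseless real-valued responses. The exact tradeoff for memory $cd^2$ with fixed $c$ remains open.

## A Proofs for Section 2

We prove each limit along arbitrary sequences of learners and rounds, which gives the stated uniformity.

### A.1 Proof of Lemma 2.4

Let $B$ be a standard Brownian motion and let $Y\sim p(\cdot\mid B_1)$. Then $(B_{1-v},B_1,Y)$ realizes the scalar experiment at level $v$.

For fixed $y$, the function $(q,b)\mapsto\bar p(y\mid b,1-q)$ is a positive solution of the backward heat equation. Given $Y$, the process $B$ is the corresponding Doob transform. That is, $dB_q=g_q\,dq+dW_q$, where $g_q=g(Y,B_q,1-q)$ and $W$ is a Brownian motion. Itô's formula gives
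$$dg_q=\partial_\omega g\,dW_q,\qquad d\log\bar p(Y\mid B_q,1-q)=g_q\,dW_q+\tfrac12g_q^2\,dq.$$
The first identity and the bound on $\partial_\omega g$ show that $F$ is Lipschitz on $[v_0,1]$. Since $\Psi(v)=\mathbb E\log\{p(Y\mid B_1)/\bar p(Y\mid B_{1-v},v)\}$, the second gives $\Psi'=F/2$.

The law $\nu=P_{V\mid Y,\omega}$ has mean $\omega+vg$. Jensen's inequality gives $v^2F(v)\le v$, so $\Gamma\le1/2$. Also,
$$\mathrm{KL}(\nu\|N(\omega,v))=\min_a\mathrm{KL}(\nu\|N(a,v))+vg^2/2.$$
Taking expectations proves (1). ∎

### A.2 Supporting lemmas

This subsection and the next use only the hypotheses of Theorem 2.9.

**Gaussian observations.** Let $Z_\gamma=\sqrt\gamma\,\theta+\zeta$ with deterministic $\gamma$, and let $\Sigma_\gamma=\mathrm{Cov}(\theta\mid Z_\gamma)$. For any $\theta$ with finite fourth moments,
$$\frac{d}{d\gamma}I(\theta;Z_\gamma)=\tfrac12\mathbb E\operatorname{tr}\Sigma_\gamma,\qquad\frac{d}{d\gamma}\mathbb E\operatorname{tr}\Sigma_\gamma=-\mathbb E\operatorname{tr}\Sigma_\gamma^2.\tag{5}$$
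See Guo et al. (2005) for the first identity, and Eldan (2020) or El Alaoui and Montanari (2022) for the second. The first gives $I(\theta;Z)\le\gamma_dd=o(d)$.

Below, $A$ and $A'$ are random elements such that $(\gamma,\zeta)$ is independent of $(\theta,A,A')$. Let $\mu_A$ and $\Sigma_A$ be the mean and covariance of $P_{\theta\mid A,Z}$, and put $\hat v_A=(1-\|\mu_A\|^2/d)_+$.

**Lemma A.1.**

(i) $\mathbb E[\Sigma_A\mid A]\preceq\gamma_d^{-1}I_d$.

(ii) $\mathbb E\operatorname{tr}\Sigma_A^2\le d/\gamma_d=o(d^2)$.

(iii) $\mathbb E\|\mu_{(A,A')}-\mu_A\|^2\le2I(\theta;A'\mid A)/\gamma_d$.

*Proof.* For (i), compare the conditional mean with the estimator $\theta+\zeta/\sqrt\gamma$. For (ii), apply the second identity in (5) conditionally on $A$ and integrate over $[\gamma_d,2\gamma_d]$. For (iii), the chain rule gives
$$I(\theta;A'\mid A,Z_\gamma)=I(\theta;A'\mid A)+I(\theta;Z_\gamma\mid A,A')-I(\theta;Z_\gamma\mid A).$$
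By (5), the derivative in $\gamma$ is $-\frac12\mathbb E\|\mathbb E[\theta\mid A,A',Z_\gamma]-\mathbb E[\theta\mid A,Z_\gamma]\|^2$. Integrate, and use that the left side is nonnegative. ∎

**Random projections.** For laws on $\mathbb R$ with characteristic functions $\hat\rho$ and $\hat\rho'$, let
$$\mathsf d(\rho,\rho')^2=\int|\hat\rho(s)-\hat\rho'(s)|^2\,N(0,1)(ds).$$
This distance is bounded, convex and translation invariant. It metrizes weak convergence and is at most the 1-Wasserstein distance. For $x\in\mathbb R^d$, let $\rho_A^\circ(x)$ be the image of $P_{\theta\mid A,Z}$ under $\vartheta\mapsto x^\top(\vartheta-\mu_A)$.

**Lemma A.2.** We have $\|\mu_A\|^2/d=1-\hat v_A+o_P(1)$. If $X\sim N(0,I_d/d)$ is independent of $(A,Z)$, then $\mathsf d(\rho_A^\circ(X),N(0,\hat v_A))\to0$ in probability.

*Proof.* Let $\mu_A+e$ and $\mu_A+e'$ be conditionally independent draws from $P_{\theta\mid A,Z}$, independent of $X$. By Lemma A.1(ii),
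$$\mathbb E(e^\top e')^2=o(d^2),\qquad\mathbb E[(\mu_A^\top e)^2\mid A,Z]\le\|\mu_A\|^2(\operatorname{tr}\Sigma_A^2)^{1/2}=o_P(d^2).$$
Since $\|\mu_A+e\|^2/d\to1$ in probability, we get $0\le\|e\|^2/d=1-\|\mu_A\|^2/d+o_P(1)$. This proves the first claim. It also gives $\|e\|^2/d=\hat v_A+o_P(1)$ and $\|e-e'\|^2/d=2\hat v_A+o_P(1)$.

Integrating over $X$, the expected squared difference of the two characteristic functions at $s$ equals
$$\mathbb E\Big[\exp\Big(-\frac{s^2\|e-e'\|^2}{2d}\Big)-2\exp\Big(-\frac{s^2\hat v_A}2-\frac{s^2\|e\|^2}{2d}\Big)+\exp(-s^2\hat v_A)\Big].$$
This tends to zero, and dominated convergence in $s$ finishes the proof. ∎

**One observation.** For a law $\rho$ on $\mathbb R$, write $\rho p(y)=\int p(y\mid u)\rho(du)$. Let $\rho^y(du)=p(y\mid u)\rho(du)/\rho p(y)$, with $\rho^y=\rho$ if $\rho p(y)=0$.

Suppose that $\rho_k\to\rho$ weakly, $y_k\to y$ and $\rho(\mathcal N)=0$. Assumption 2.2 and Scheffé's lemma give
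$$\rho_kp\to\rho p\ \text{ in total variation},\qquad\rho_k^{y_k}\to\rho^y\ \text{ weakly if }\rho p(y)>0.\tag{6}$$

Call $(X,Y)$ *fresh* for $A$ if it follows the observation model conditionally on $(\theta,A,Z)$. Let $r=\bar p(\cdot\mid0,1)$ and $k(u)=\mathrm{KL}(p(\cdot\mid u)\|r)\le C(1+u^2)$. Any batch $D$ of $n$ conditionally independent fresh observations satisfies
$$I(\theta;D\mid A)\le n\,\mathbb E\,k(X^\top\theta)\le Cn.\tag{7}$$

**Lemma A.3.** Suppose that $\hat v_A\Rightarrow v_\infty$ and that $(X,Y)$ is fresh for $A$. Let $\rho$ be the law of $X^\top\theta$ given $(A,Z,X)$. Then
$$(\hat v_A,\ X^\top\mu_A,\ \rho,\ Y)\Rightarrow(v_\infty,\ \omega_\infty,\ \rho_\infty,\ Y_\infty),\qquad\rho_\infty=N(\omega_\infty,v_\infty),$$
where, given $v_\infty$, the pair $(\omega_\infty,Y_\infty)$ comes from the scalar experiment at level $v_\infty$. Moreover, $I(\theta;X,Y\mid A,Z)\to\mathbb E\,\Psi(v_\infty)$.

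*Proof.* Given $(A,Z)$, we have $X^\top\mu_A\sim N(0,\|\mu_A\|^2/d)$. The law $\rho$ is the translate of $\rho_A^\circ(X)$ by this number. Lemma A.2 therefore gives convergence of the first three coordinates.

Since $\mathbb E\rho_\infty=N(0,1)$, we have $\rho_\infty(\mathcal N)=0$ almost surely. The conditional law of $Y$ is $\rho p$, so (6) gives the joint convergence.

The mutual information has the two expressions
$$\mathbb E\,\mathrm{KL}(\rho^Y\|\rho)=\mathbb E\,k(X^\top\theta)-\mathbb E\,\mathrm{KL}(\rho p\|r).$$
The map $\tau\mapsto\int k\,dN(0,\tau^2)$ is continuous at $1$ and bounded by $C(1+\tau^2)$. Hence $\mathbb E\,k(X^\top\theta)\to\int k\,dN(0,1)$.

Now use (6), Skorokhod's representation, Fatou's lemma and the joint lower semicontinuity of KL. The first expression has lower limit at least $\mathbb E\Psi(v_\infty)$, and the second has upper limit at most $\mathbb E\Psi(v_\infty)$. ∎

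### A.3 Proof of Theorem 2.9

Write $S=S_t$ and $U=S_{t+n}$, and relabel the intervening observations as $D=(D_1,\dots,D_n)$. Passing to a subsequence, assume that $\hat v_S\Rightarrow v_\infty$. The function $\Gamma$ is nonnegative and lower semicontinuous on $[0,1]$. It therefore suffices to prove
$$\limsup I(\theta;U\mid S,Z)/n\le\mathbb E\,\Gamma(v_\infty).$$

Let $j$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put
$$H=(j,S,U,D_{<j}),\qquad A=(j,S,D_{-j}),$$
where $D_{-j}$ omits the $j$th observation. The state $U$ is generated from $(S,D)$ alone, so
$$I(\theta;U\mid S,Z)=I(\theta;D\mid S,Z)-I(\theta;D\mid S,U,Z).$$
Use conditional independence of the observations in the first term and the chain rule in the second. This gives
$$I(\theta;U\mid S,Z)/n\le I(\theta;D_1\mid S,Z)-I(\theta;D_j\mid H,Z).$$
By Lemma A.3, the first term on the right tends to $\mathbb E\Psi(v_\infty)$. It remains to show that
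$$\liminf I(\theta;D_j\mid H,Z)\ge\mathbb E[\Psi(v_\infty)-\Gamma(v_\infty)].\tag{8}$$

**Step 1: information bounds.** Both $I(\theta;H\mid S)$ and $I(\theta;A\mid S)$ are at most $I(\theta;D\mid S)\le Cn$. Lemma A.1(iii) gives
$$\mathbb E\|\mu_H-\mu_S\|^2+\mathbb E\|\mu_A-\mu_S\|^2\le Cn/\gamma_d=o(d).\tag{9}$$
In particular, $\hat v_H$ and $\hat v_A$ both equal $\hat v_S+o_P(1)$.

The covariate $X_j$ is independent of $(j,S,D_{<j})$. The chain rule and data processing give
$$I(X_j;H)\le\frac{I(D;U\mid S)}n\le\frac Mn,\qquad I(X_j;Z\mid H)\le\frac{I(D;\theta\mid S,U)}n\le C.\tag{10}$$
The last bound uses $I(D;\theta\mid S,U)\le I(D;\theta\mid S)$ and (7).

**Step 2: the message can only shift the projection.** Define
$$\Lambda(x)=\mathsf d\big(\rho_H^\circ(x),N(0,\hat v_S)\big),$$
which is a function of $(x,H,Z)$. We claim that $\Lambda(X_j)\to0$ in probability, even though $H$ depends on $X_j$.

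Talagrand's (1996) inequality states that $W_2^2(P,N(0,I_d/d))\le(2/d)\,\mathrm{KL}(P\|N(0,I_d/d))$. Given $H$, draw $(\tilde X,X')$ from an optimal coupling of $P_{X_j\mid H}$ and $N(0,I_d/d)$, conditionally independently of $Z$. Then $X'$ is independent of $(H,Z)$. By (10), the difference $\delta=\tilde X-X'$ satisfies $\mathbb E\|\delta\|^2\le2M/(nd)$.

Lemma A.2 and (9) give $\Lambda(X')\to0$ in probability. Since $\delta$ and $\Sigma_H$ are conditionally independent given $H$, Lemma A.1(i) gives
$$\mathbb E|\Lambda(\tilde X)-\Lambda(X')|^2\le\mathbb E\,\delta^\top\Sigma_H\delta\le\frac{2M}{nd\gamma_d}\le2\varepsilon^{1/4}.$$
Hence $\Lambda(\tilde X)\to0$ in probability.

The KL divergence of the law of $(X_j,H,Z)$ from that of $(\tilde X,H,Z)$ is $I(X_j;Z\mid H)\le C$. For every $b>0$, data processing therefore yields
$$\Pr\{\Lambda(X_j)>b\}\le\frac{C+\log2}{\log(1/\Pr\{\Lambda(\tilde X)>b\})}\to0.$$
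This proves the claim.

**Step 3: given $D_j$, the message says nothing more about $X_j^\top\theta$.** Let $\nu$ be the law of $X_j^\top\theta$ given $(H,Z,D_j)$, and put
$$\nu_0=N(X_j^\top\mu_S,\hat v_S)^{Y_j}.$$
We show that $\mathbb E\,\mathsf d(\nu,\nu_0)\to0$.

The observation $D_j$ is fresh for $A$. Let $\rho$ be the law of $X_j^\top\theta$ given $(A,Z,X_j)$. By Bayes' rule, $\rho^{Y_j}$ is the law of $X_j^\top\theta$ given $(j,S,D,Z)$. Conditioning also on $U$ does not change this law. Therefore
$$\nu=\mathbb E[\rho^{Y_j}\mid H,Z,D_j].$$

Since $X_j$ is independent of $(A,Z)$, (9) gives $X_j^\top(\mu_A-\mu_S)\to0$ in probability. Lemma A.3, (6) and the continuous mapping theorem now give
$$(\rho^{Y_j},\nu_0,\hat v_S)\Rightarrow(\nu_\infty,\nu_\infty,v_\infty),\qquad\nu_\infty=\rho_\infty^{Y_\infty}.$$
The measure $\nu_0$ is a function of $(H,Z,D_j)$. By convexity,
$$\mathbb E\,\mathsf d(\nu,\nu_0)\le\mathbb E\,\mathsf d(\rho^{Y_j},\nu_0)\to0.$$

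**Step 4: conclusion.** For laws on $\mathbb R$, let $K(\nu,\rho)=\inf_a\mathrm{KL}(\nu\|\rho(\cdot-a))$. This function is jointly lower semicontinuous for weak convergence. To see this, take nearly optimal shifts along a convergent sequence. If a subsequence of the shifts converges, use lower semicontinuity of KL. If the shifts diverge, tightness forces the divergences to infinity.

Apply data processing to the map $\vartheta\mapsto X_j^\top\vartheta$. This gives
$$I(\theta;D_j\mid H,Z)=\mathbb E\,\mathrm{KL}(P_{\theta\mid H,Z,D_j}\|P_{\theta\mid H,Z})\ge\mathbb E\,K(\nu,\rho_H^\circ(X_j)).$$
By Steps 2 and 3, $(\nu,\rho_H^\circ(X_j))\Rightarrow(\nu_\infty,N(0,v_\infty))$. The lower limit of the right side is thus at least $\mathbb E\,K(\nu_\infty,N(0,v_\infty))$. By (1), this equals $\mathbb E[\Psi(v_\infty)-\Gamma(v_\infty)]$, which proves (8). ∎

### A.4 Proof of Proposition 2.5

We couple the filter with a Gaussian observation of $\theta$. Note that $v_t\ge v(\alpha)>0$ and that $\eta(\cdot,\lambda)$ is $\kappa$-Lipschitz.

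Let $\tau=\|\theta\|/\sqrt d$, and write $\theta=\tau\bar\theta$ with $\|\bar\theta\|^2=d$. Assumption 2.1 makes $\pi$ sub-Gaussian, so $\tau\to1$ in every $L^p$ with $p<\infty$.

**Step 1: a reference process.** Put $h_0^*=0$ and $m_t^*=\eta(h_t^*,\lambda_t)$. Let $w_t\perp\bar\theta$ have squared norm $d$ and point along the component of $m_t^*$ orthogonal to $\bar\theta$. If that component vanishes, choose any such vector. Define
$$\tilde m_t=q_t\bar\theta+\sqrt{q_tv_t}\,w_t,\qquad g_t^*=g(Y_{t+1},X_{t+1}^\top\tilde m_t,v_t).$$
Let $\mathsf P_t$ project onto the span of $\bar\theta$ and $w_t$. With a new independent vector $X_t''\sim N(0,I_d/d)$, set
$$X_t'=(I_d-\mathsf P_t)X_{t+1}+\mathsf P_tX_t'',\qquad h_{t+1}^*=h_t^*+(\lambda_{t+1}-\lambda_t)\theta+g_t^*X_t'.$$

Write $\mathbb E_t$ for expectation given $\theta$ and the past. Under this conditioning, $\xi_1=X_{t+1}^\top\bar\theta$ and $\xi_2=X_{t+1}^\top w_t$ are independent standard normals, and $Y_{t+1}\sim p(\cdot\mid\tau\xi_1)$. The vector $X_t'\sim N(0,I_d/d)$ is independent of all three.

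When $\tau=1$, the triple $(\omega,V,Y)=(X_{t+1}^\top\tilde m_t,\xi_1,Y_{t+1})$ is the scalar experiment at level $v_t$. In that experiment $\mathbb E[g\mid\omega]=0$ and $\mathbb E[g(V-\omega)]=v_tF(v_t)$. Thus, for $\tau=1$,
$$\mathbb E_t[g_t^*\xi_1]=v_tF(v_t),\qquad\mathbb E_t[g_t^*\xi_2]=-\sqrt{q_tv_t}\,F(v_t),\qquad\mathbb E_t[g_t^{*2}]=F(v_t),$$
$$\mathbb E_t\log\frac{p(Y_{t+1}\mid X_{t+1}^\top\theta)}{\bar p(Y_{t+1}\mid X_{t+1}^\top\tilde m_t,v_t)}=\Psi(v_t).\tag{11}$$

For general $\tau$, these four identities hold with errors at most $C(1+\tau^2)$ that tend to zero as $\tau\to1$, uniformly in $t$. To check this, substitute $u=\tau\xi_1$. Then $\tau$ enters in two places. The first is the $N(0,\tau^2)$ density of $u$, which converges in $L^1$ against polynomial weights. The second is $\xi_1=u/\tau$, in which the integrands are locally Lipschitz, with moments controlled by Assumption 2.2.

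The errors therefore tend to zero in $L^2$. The same assumption gives $\mathbb E_t[g_t^{*4}]\le C(1+\tau^4)$. The first two identities yield
$$\mathbb E_t[g_t^*\mathsf P_tX_{t+1}]=d^{-1}\{F(v_t)(\theta-\tilde m_t)+r_t\},\qquad\mathbb E\|r_t\|^2=o(d).\tag{12}$$

**Step 2: the law of the reference process.** The conditional law of $(g_t^*,X_t')$ is a product law that depends only on $\tau$ and $t$. Given $\theta$, all these variables are therefore independent. Hence
$$h_t^*=\lambda_t\theta+\hat\lambda_t^{1/2}\zeta_t,\qquad\hat\lambda_t=\frac1d\sum_{s<t}g_s^{*2},$$
where $\zeta_t\sim N(0,I_d)$ is independent of $(\theta,\hat\lambda_t)$. The third identity and the fourth-moment bound give $\mathbb E|\hat\lambda_t-\lambda_t|\to0$. So $h_t^\circ=\lambda_t\theta+\lambda_t^{1/2}\zeta_t$ satisfies $\mathbb E\|h_t^*-h_t^\circ\|^2=o(d)$.

The pairs $(\theta_k,h_{t,k}^\circ)$ are independent copies of the scalar Gaussian channel. In that channel $\mathbb E[\vartheta\eta]=\mathbb E[\eta^2]=q_t$. By the law of large numbers and the Lipschitz property of $\eta$,
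$$\|m_t^*\|^2/d-q_t\to0\ \text{ in }L^1,\qquad a_t-q_t\to0\ \text{ in }L^2,$$
where $a_t=\bar\theta^\top m_t^*/d$. Consequently,
$$\frac{\mathbb E\|m_t^*-\tilde m_t\|^2}d\le\mathbb E(a_t-q_t)^2+\mathbb E\Big|\frac{\|m_t^*\|^2}d-a_t^2-q_tv_t\Big|=o(1).\tag{13}$$

**Step 3: comparison with the filter.** Let $g_t$ be the score that the filter uses in round $t+1$. Put $e_t=h_t-h_t^*$ and $b_t=\mathbb E\|m_t-\tilde m_t\|^2$. Up to a rounding error of norm at most $d^{-3/2}$,
$$e_{t+1}-e_t=(g_t-g_t^*)X_{t+1}+g_t^*\mathsf P_t(X_{t+1}-X_t'')+\frac{F(v_t)}dm_t-(\lambda_{t+1}-\lambda_t)\theta.$$

We have $|g_t-g_t^*|\le C|X_{t+1}^\top(m_t-\tilde m_t)|$. Bessel's inequality gives
$$\|\mathbb E_t[(g_t-g_t^*)X_{t+1}]\|^2\le d^{-1}\mathbb E_t(g_t-g_t^*)^2.$$
Also $\lambda_{t+1}-\lambda_t=F(v_t)/d+O(d^{-2})$. Together with (12), these facts show that the conditional mean of the unrounded increment has expected squared norm at most $Cd^{-2}(b_t+o(d))$. Its martingale part has expected squared norm at most $C(b_t+1)/d$.

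Summing over at most $\alpha d$ rounds, and then using (13),
$$\mathbb E\|e_t\|^2\le\frac Cd\sum_{s<t}b_s+o(d),\qquad b_s\le2\kappa^2\mathbb E\|e_s\|^2+o(d).$$
Gronwall's inequality gives $\mathbb E\|h_t-h_t^\circ\|^2+b_t=o(d)$, uniformly in $t\le T$.

**Step 4: the claims.** Claim 1 follows from $b_t=o(d)$ and the definition of $\tilde m_t$.

For claim 2, the derivative of $\log(d\pi_{h,\lambda}/d\pi)(x)$ in $h$ is $x-\eta(h,\lambda)$, which is $\kappa$-Lipschitz in $h$. By Taylor's formula and Cauchy–Schwarz, replacing $h_t$ by $h_t^\circ$ changes the expectation by $o(d)$. With $h_t^\circ$, the expectation is exactly $d\,\mathcal I(\lambda_t)$.

Claim 3 follows from (11) in the same way, because $\partial_\omega\log\bar p=g$ is Lipschitz and $\mathbb E(X_{t+1}^\top(m_t-\tilde m_t))^2=b_t/d$.

Finally, $h_t\in d^{-2}\mathbb Z^d$ and $\mathbb E\|h_t\|^2\le Cd$, so $\mathsf H(h_t)=O(d\log d)$. ∎

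### A.5 Proofs of Theorems 2.6 and 2.7

The pair $(S_t,h_t)$ is itself the state of a learner with memory $o(d^2)$. We may therefore assume that $S_t$ contains $h_t$ and that $M\ge d$. Define the excess information
$$\Delta_t=I(\theta;S_t\mid Z)/d-\mathcal I(\lambda_t),\qquad\Delta_0=0.$$
Since $Q_t$ is a function of $S_t$ and $I(\theta;Z)=o(d)$, Proposition 2.5 gives
$$\mathbb E\,\mathrm{KL}(P_{\theta\mid S_t,Z}\|Q_t)=I(\theta;S_t,Z)-\mathbb E\log\frac{dQ_t}{d\Pi_0}(\theta)=d\Delta_t+o(d).\tag{14}$$

**Step 1: the excess information controls the variance.** By Assumption 2.1,
$$\log\int e^{a^\top(\vartheta-m_t)}Q_t(d\vartheta)\le\kappa\|a\|^2/2\qquad\text{for all }a\in\mathbb R^d.$$
The Donsker–Varadhan inequality then gives $\|\mu_{S_t}-m_t\|^2\le2\kappa\,\mathrm{KL}(P_{\theta\mid S_t,Z}\|Q_t)$. Moreover,
$$\|\mu_{S_t}\|^2=\|\mu_{S_t}-m_t\|^2+\mathbb E\big[2\theta^\top m_t-\|m_t\|^2\mid S_t,Z\big].$$
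Combining these with (14) and claim 1 of Proposition 2.5 yields
$$\mathbb E|\hat v_{S_t}-v_t|\le\mathbb E\big|\|\mu_{S_t}\|^2/d-q_t\big|\le2\kappa\Delta_t+o(1).\tag{15}$$
The bound is linear in $\Delta_t$ because the displacement of the mean enters only at second order. This parallels the second-order stability in Ohn (2026), and it is what closes the recursion below.

**Step 2: the recursion.** By Lemma 2.4, $\Gamma$ is bounded on $[0,1]$ and Lipschitz on $[v(\alpha)/2,1]$. Hence $\Gamma(v)\le\Gamma(v_t)+C|v-v_t|$ for all $v\in[0,1]$. Theorem 2.9 and (15) give
$$I(\theta;S_{t+n}\mid Z)-I(\theta;S_t\mid Z)\le I(\theta;S_{t+n}\mid S_t,Z)\le n\{\Gamma(v_t)+C\Delta_t+o(1)\}.$$

By (2), $\frac d{ds}\mathcal I(\lambda(s))=\frac12v(s)F(v(s))=\Gamma(v(s))$. So $\mathcal I(\lambda_{t+n})-\mathcal I(\lambda_t)=(n/d)\{\Gamma(v_t)+o(1)\}$. Subtracting,
$$\Delta_{t+n}\le(1+Cn/d)\Delta_t+o(n/d).$$
Iterating at most $\alpha d/n$ times gives $\Delta_t\le o(1)$ at all multiples of $n$. By (7), intermediate rounds add at most $Cn/d=o(1)$. Equation (14) and convexity of KL now prove (3).

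**Step 3: prediction and estimation.** By (15), $\hat v_{S_t}-v_t\to0$ in probability. Lemma A.3 and continuity of $\Psi$ give
$$I(\theta;D_{t+1}\mid S_t)\ge I(\theta;D_{t+1}\mid S_t,Z)=\Psi(v_t)+o(1).\tag{16}$$
The inequality holds because $Z$ and $D_{t+1}$ are independent given $(\theta,S_t)$.

For any predictor $f$, the expected regret in round $t+1$ equals
$$I(\theta;D_{t+1}\mid S_t)+\mathbb E\,\mathrm{KL}\big(P_{Y_{t+1}\mid X_{t+1},S_t}\,\|\,f\big).$$
For the filter's predictor, this sum is $\Psi(v_t)+o(1)$ by Proposition 2.5. Comparing with (16) proves (4). Summing over rounds gives $\mathfrak R_T\ge dR(\alpha)-o(d)$ for every learner, and $\mathfrak R_T=dR(\alpha)+o(d)$ for the filter.

Finally, (15) gives
$$\mathbb E\|\hat\theta-\theta\|^2\ge d-\mathbb E\|\mu_{S_T}\|^2=d\,v(\alpha)+o(d).$$
Claim 1 of Proposition 2.5 shows that $m_T$ attains this bound. ∎

### A.6 Proof of Proposition 2.8

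Quantize each coordinate of $\sqrt d\,X_t$ with $b$ bits, where $b\to\infty$ slowly and the mean squared quantization error tends to zero. Let $\tilde X_t$ be the conditional mean of $X_t$ given these bits. The learner stores every $(\tilde X_s,Y_s)$, using $O(bd^2)\le M$ bits. It predicts with the conditional law of $Y_t$ given the stored data and $\tilde X_t$. By the chain rule, its regret is
$$I(\theta;Y_{1:T}\mid\tilde X_{1:T})+T\{\mathsf H(Y_1\mid\tilde X_1,\theta)-\mathsf H(Y_1\mid X_1,\theta)\}.$$

The first term is at most $I(\theta;D_{1:T})$. For the second, we have $(X_1-\tilde X_1)^\top\theta\to0$ in $L^2$ and $X_1^\top\theta\Rightarrow N(0,1)$. By almost everywhere continuity, the expected total variation distance between $p(\cdot\mid X_1^\top\theta)$ and $p(\cdot\mid\tilde X_1^\top\theta)$ tends to zero. By convexity, the same holds for $P_{Y_1\mid\tilde X_1,\theta}$ and $p(\cdot\mid\tilde X_1^\top\theta)$. Entropy is uniformly continuous on a finite simplex, so the second term is $o(d)$. ∎

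## B Proofs for Sections 3–5

### B.1 Proof of Theorem 3.1

Here $F(v)=\beta/(1+\beta v)$ and $\Psi(v)=\frac12\log(1+\beta v)$. Integrating $v'=-v^2F(v)$ gives the equation for $v(\alpha)$. With $x=\beta v$ and $x_\alpha=\beta v(\alpha)$,
$$R(\alpha)=\frac12\int_{x_\alpha}^\beta\Big\{\frac{\log(1+x)}{x^2}+\frac{\log(1+x)}x\Big\}dx,$$
and $\alpha x_\alpha\to1$ as $\alpha\to\infty$.

The first integrand has primitive $\log\frac x{1+x}-\frac{\log(1+x)}x$. Its integral is therefore
$$\log(\alpha\beta)+1-(1+1/\beta)\log(1+\beta)+o(1).$$

Exact Bayes has regret $\frac12\mathbb E\log\det(I_d+\beta\sum_tX_tX_t^\top)$. For $\alpha>1$, the smallest eigenvalue of $\sum_tX_tX_t^\top$ tends to $(\sqrt\alpha-1)^2$. This fact and Jensen's inequality give
$$\tfrac12\log\{1+\beta(\sqrt\alpha-1)^2\}\le R_{\rm B}(\alpha)\le\tfrac12\log(1+\alpha\beta).$$
Both bounds equal $\frac12\log(\alpha\beta)+o(1)$ as $\alpha\to\infty$. ∎

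### B.2 Proofs of Theorems 4.1 and 4.2

We have $\bar p(y\mid\omega,v)=\Phi(y\omega/\sqrt v)$. With $z\sim N(0,(1-v)/v)$,
$$vF(v)=\mathbb E\frac{\phi(z)^2}{\Phi(z)\Phi(-z)}\sim c_0\sqrt v\qquad(v\to0).$$
Also, $\Psi(v)$ is the expected binary entropy of $\Phi(z)$, which tends to zero with $v$. Since $\Psi'=F/2$, it follows that $\Psi(v)\sim c_0\sqrt v$.

For the Gaussian prior, positivity of $F$ implies $v(s)\to0$. Then
$$\frac d{ds}v^{-1/2}=\tfrac12v^{1/2}F(v)\to c_0/2.$$
Hence $\sqrt{v(s)}\sim2/(c_0s)$ and $\Psi(v(s))\sim2/s$, which gives $R(\alpha)\sim2\log\alpha$.

The regret of exact Bayes is $\mathsf H(Y_{1:T}\mid X_{1:T})$. For $T\ge d$, homogeneous halfspaces produce at most $(eT/d)^d$ label sequences (Cover, 1965). This gives $R_{\rm B}(\alpha)\le\log\alpha+1$.

By (4), Pinsker's inequality and Proposition 2.5, the optimal limiting classification error equals the Bayes error in the scalar experiment at level $v=v(\alpha)$. There $V$ and $\omega$ have correlation $\sqrt{1-v}$. Their signs thus differ with probability $\pi^{-1}\arcsin\sqrt v$, which completes the proof of Theorem 4.1.

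For binary weights, separating variables in (2) gives the formula for $\alpha^\star$. The sign estimator shows that $\mathrm{mmse}(\lambda)\le4e^{-\lambda/2}$. Also $F(v)\ge cv^{-1/2}$ on $(0,1]$ for some $c>0$, so the integral is finite.

If $\alpha<\alpha^\star$, Theorem 2.7 bounds the limiting error below by $v(\alpha)>0$. If $\alpha\ge\alpha^\star$, stop the filter after $\lfloor\alpha_dd\rfloor$ rounds, where $\alpha_d\uparrow\alpha^\star$ sufficiently slowly. Its memory is then $o(d^2)$ and its squared error is $o(d)$. ∎

### B.3 Proof of Theorem 5.1

By symmetry, $g(y,0,1)=0$, so $F(1)=0$. The unique solution of (2) has $v\equiv1$, and thus $R(\alpha)=\alpha\Psi(1)$. We have $\Psi(1)>0$ because the likelihood is continuous and not constant.

For exact Bayes, let $W=\sqrt\alpha\,\theta+N(0,I_d)$ and $m=\mathbb E[\theta\mid W]$. The assumptions imply $\mathrm{KL}(p(\cdot\mid u)\|p(\cdot\mid u'))\le C(u-u')^2$. Therefore
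$$I(\theta;D_{1:T})\le I(\theta;W)+I(\theta;D_{1:T}\mid W)\le\frac d2\log(1+\alpha)+CT\,\frac{\mathbb E\|\theta-m\|^2}d.$$
The last term equals $CT/(1+\alpha)\le Cd$. ∎

## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116.

Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. *COLT*.

Chérief-Abdellatif, B.-E., Alquier, P. and Khan, M. E. (2019). A generalization bound for online variational inference. *ACML*.

Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* 36.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers* 14.

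Dagan, Y., Kur, G. and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.

Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.* 52.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

Kinouchi, O. and Caticha, N. (1992). Optimal generalization in perceptrons. *J. Phys. A* 25.

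Lee, J., Choi, J., Kim, D. and Chae, M. (2026). Bayesian online learning in the one-pass regime: Frequentist validity and uncertainty quantification. arXiv:2604.27442.

Manoel, A., Krzakala, F., Tramel, E. W. and Zdeborová, L. (2017). Streaming Bayesian inference: Theoretical limits and mini-batch approximate message-passing. *Allerton Conference*.

Ohn, I. (2026). Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706.

OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.

Opper, M. (1996). On-line versus off-line learning from random examples: General results. *Phys. Rev. Lett.* 77.

Opper, M. and Haussler, D. (1991). Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Phys. Rev. Lett.* 66.

Raz, R. (2019). Fast learning requires good memory: A time-space lower bound for parity learning. *J. ACM* 66.

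Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory* 65.

Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.

Solla, S. A. and Winther, O. (1998). Optimal perceptron learning: An on-line Bayesian approach. In D. Saad (ed.), *On-Line Learning in Neural Networks*. Cambridge University Press.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
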